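# Divergence copulas in every dimension: Critical queues and a universal cone of generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex function behind a $\phi$ divergence generates a bivariate Archimedean copula, but it need not generate one in higher dimensions. Divergences can be added, rescaled and conditioned on an event. This paper asks which classes of strictly convex, differentiable $\phi$ functions are closed under these three operations and generate copulas in every dimension. The main theorem shows that any such class either consists of the multiples of the reverse Kullback–Leibler generator, or lies in a cone $\mathcal K_a$ for some $a>0$. Up to an affine term, the members of $\mathcal K_a$ are the mixtures of $1/\{(1-q)x^a+qx^{3a}\}$ over $q\in[0,1]$. Conversely, all members of $\mathcal K_1$ generate copulas in every dimension. Thus, apart from one ray and up to a power change of variable, a single such class contains all the others. The converse holds whenever $1/a$ is an integer or $a$ is sufficiently small, and it fails when $a$ is sufficiently large; the remaining values are not fully settled. For every $a$, it holds for the mixtures of power divergences in $\mathcal K_a$. We also characterise the $\phi$ functions whose conditional versions all generate copulas in a given dimension $d\ge3$. When they do so in every dimension, the frailty is the busy period of a critical M/G/1 queue.

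## 1 Introduction

An Archimedean copula describes the dependence among $d$ random variables through one function of one variable, its generator. In two dimensions, the generator only has to be convex. In higher dimensions, the derivatives of its *inverse* must alternate in sign (Kimberling, 1974; McNeil and Nešlehová, 2009). That condition is nonlinear in the generator, and it is hard to check when the inverse has no closed form.

Pearse and Bondell (2025) met this difficulty when they observed that the function defining a $\phi$ divergence, normalised to have its minimum at one, is a bivariate Archimedean generator. They studied the power divergences $\phi_\lambda$ of Cressie and Read (1984), and proved that $\phi_{-1}$ and $\phi_{-2}$ generate copulas in every dimension. Their conjecture that this holds for all $\lambda\le-1$ was proved by Salazar (2026). The copulas of other $\phi$ divergences were left for later work.

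Divergences have more structure than copula generators are usually given. A positive combination of divergences is a divergence. Conditioning both distributions on an event also turns a divergence into a new one, through the chain rule in Section 2.2. All of these operations preserve the link with bivariate copulas. This paper asks how large a class of divergences can be if it is closed under them and retains the link in *every* dimension.

Although no parametric form is assumed, the answer is explicit. Among strictly convex, differentiable functions, such a class is either the ray spanned by $\phi_{-1}$, or else there is an $a>0$ such that each of its members is an affine function plus

$$\int_{[0,1]}\frac{\sigma(\mathrm dq)}{(1-q)x^{a}+qx^{3a}}$$

for some finite measure $\sigma$ (Theorem 4.1). For $a=1$, every non-zero $\sigma$ gives a copula in every dimension. The same holds when $1/a$ is an integer or $a$ is small enough, but not when $a$ is large enough (Theorem 4.2). This yields infinite-dimensional families of generators whose only parameter constraint is the non-negativity of weights. None of them can be enlarged without losing closure or validity. As a special case, we determine exactly which sets of power divergences can be mixed freely (Theorem 4.3).

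The closest earlier work, besides the two papers above, concerns Lévy processes without positive jumps. The inverse of the Laplace exponent of such a process is a Bernstein function, because it describes first-passage times (Kendall, 1957; see Bertoin et al., 2004). This gives a proper subcone of the cone found here. Liu and Pego (2016) used Pick functions to study the solution of a trinomial equation, and the proof of Theorem 4.3 uses the same tool. Other borrowed ideas are credited where they appear.

Section 2 collects the background. Section 3 treats conditioning alone and identifies the frailty. Section 4 contains the main results, Section 5 comments on computation, and Section 6 is a discussion. The proofs are in the Supplement.

## 2 Background

### 2.1 Multivariate Archimedean copulas

A *generator* is a continuous, convex, strictly decreasing function $g:(0,1]\to[0,\infty)$ with $g(1)=0$. Its pseudoinverse $g^{[-1]}$ equals $g^{-1}$ below $g(0)\equiv g(0+)$ and vanishes elsewhere. We call $g$ *valid in dimension $d$* if
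$$g^{[-1]}(g(u_1)+\cdots+g(u_d))$$
is a copula. Validity in dimension $\infty$ means validity in every dimension.

A function $f$ on $(t_0,\infty)$ is *$d$-monotone* if $(-1)^kf^{(k)}\ge0$ for $k\le d-2$, and $(-1)^{d-2}f^{(d-2)}$ is non-increasing and convex. It is *completely monotone*, or $\infty$-monotone, if this holds for all $d$. We allow $t_0=-\infty$. The following facts are standard (Williamson, 1956; Kimberling, 1974; McNeil and Nešlehová, 2009; Schilling et al., 2012).

- **(F1)** For $2\le d\le\infty$, $g$ is valid in dimension $d$ if and only if $g^{[-1]}$ is $d$-monotone on $(0,\infty)$.
- **(F2)** Finite pointwise limits of $d$-monotone functions are $d$-monotone. Products of completely monotone functions are completely monotone, and so is $e^{-h}$ whenever $h'$ is.
- **(F3)** A function with $f(\infty)=0$ is completely monotone if and only if $f(t)=\int_{(0,\infty)}e^{-st}\mu(\mathrm ds)$ for a measure $\mu$. It then extends holomorphically to $\operatorname{Re}t>t_0$, with $|f(t)|\le f(\operatorname{Re}t)$. By Vitali's theorem, a sequence of such functions that converges on an interval $(t_1,t_2)$ converges locally uniformly on $\operatorname{Re}t>t_1$.

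We also use an elementary fact. If continuous, strictly monotone functions converge pointwise to another such function, then their pseudoinverses converge pointwise.

### 2.2 The $\phi$ divergences and their chain rule

**Definition 2.1.** A *$\phi$ function* is a strictly convex, differentiable function $\phi:(0,\infty)\to[0,\infty)$ with $\phi(1)=\phi'(1)=0$. Its divergence is $D_\phi(f_1\Vert f_2)\equiv\int f_2\,\phi(f_1/f_2)$. We call $\phi$ valid in dimension $d$ if its restriction to $(0,1]$ is.

Pearse and Bondell (2025) impose their differentiability and curvature conditions only at $x=1$. Here every point will serve as a base point, so the conditions are global.

For $m>0$, the *conditional version* of $\phi$ at $m$ is the $\phi$ function

$$T_m\phi(x)\equiv\phi(mx)-\phi(m)-m\phi'(m)(x-1).\tag{1}$$

To explain the name, let $f_1,f_2$ be positive probability densities, and partition the sample space into finitely many cells. Let $p_{ij}>0$ be the probability of cell $j$ under $f_i$, let $f_{i|j}$ be the conditional density, and put $m_j=p_{1j}/p_{2j}$. Substitution in (1) gives the chain rule

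$$D_\phi(f_1\Vert f_2)=\sum_jp_{2j}\,\phi(m_j)+\sum_jp_{2j}\,D_{T_{m_j}\phi}(f_{1|j}\Vert f_{2|j}).$$

The power-divergence function $\phi_\lambda$ is the $\phi$ function with $\phi_\lambda''(x)=x^{\lambda-1}$. It satisfies $T_m\phi_\lambda=m^{\lambda+1}\phi_\lambda$. For $\beta>0$,

$$\phi_{-1-\beta}(x)=\frac{x^{-\beta}-1+\beta(x-1)}{\beta(1+\beta)},\qquad \phi_{-1}(x)=x-1-\log x .\tag{2}$$

**Definition 2.2.** If $\phi'(\infty)<\infty$, the *reduced generator* of $\phi$ is $\ell(x)\equiv\phi(x)-\phi'(\infty)x$, taken up to an additive constant.

The function $\ell$ is strictly decreasing on all of $(0,\infty)$, and

$$\phi(x)=\ell(x)-\ell(1)-\ell'(1)(x-1).\tag{3}$$

We write $L$ for its pseudoinverse, defined on $(\ell(\infty),\infty)$. Reduction is linear, and the reduced generator of $T_m\phi$ is $\ell(mx)$.

### 2.3 Positive-real functions

Let $\mathbb H\equiv\{z\in\mathbb C:\operatorname{Re}z>0\}$. A holomorphic function $P$ on $\mathbb H$ is *positive real* if $\operatorname{Re}P\ge0$ and $P$ is real on $(0,\infty)$. If $P\not\equiv0$ is positive real, so are $1/P(z)$ and $P(1/z)$. By the Herglotz representation in the form due to Cauer (1932), the positive-real functions are exactly

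$$P(z)=bz+\int_{[0,\infty)}\frac{z}{z^2+r^2}\,\rho(\mathrm dr)=\int_{[0,1]}\frac{z}{1-q+qz^2}\,\sigma(\mathrm dq).\tag{4}$$

Here $b\ge0$, the measure $\rho$ integrates $(1+r^2)^{-1}$, and $\sigma$ is a finite measure. The two forms are related by $q=(1+r^2)^{-1}$.

## 3 Validity under conditioning

### 3.1 Removing a linear term

Adding a multiple of $x-1$ to $\phi$ does not change the divergence between two probability densities. It does change the copula, and one direction of change is always safe.

**Lemma 3.1.** *Let $g$ be a generator that is valid in dimension $d$, where $2\le d\le\infty$. If $c\ge0$ and $h(u)\equiv g(u)-c(1-u)$ is strictly decreasing on $(0,1]$, then $h$ is valid in dimension $d$.*

Hence the convention $\phi'(1)=0$ is the best available. Among all generators that differ by a multiple of $x-1$, it is valid in the most dimensions.

### 3.2 A criterion in $d\ge3$ dimensions

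**Theorem 3.1.** *Let $\phi$ be a $\phi$ function and $3\le d\le\infty$. The following are equivalent.*

*(a) $T_m\phi$ is valid in dimension $d$ for every $m>0$.*

*(b) $\phi'(\infty)<\infty$, and $L$ is $d$-monotone on $(\ell(\infty),\infty)$.*

### 3.3 The frailty

If $g$ is valid in every dimension, then $g^{-1}$ is the Laplace transform of a positive random variable, called the *frailty*.

**Theorem 3.2.** *Let $S$ be a positive random variable for which $\{t\in\mathbb R:\mathbb Ee^{-tS}<\infty\}$ is open. Put $L(t)=\mathbb Ee^{-tS}$ and*

$$\phi(x)=L^{-1}(x)+\frac{x-1}{\mathbb ES}.$$

*This defines a bijection from the laws of such variables onto the $\phi$ functions whose conditional versions are all valid in every dimension. The frailty of $\phi$ is the busy period of the M/G/1 queue with service time $S$ and arrival rate $1/\mathbb ES$.*

The convention $\phi'(1)=0$ therefore says that the traffic intensity equals one. By (2), the service time for $\phi_{-1-\beta}$ is gamma distributed with shape $1/\beta$, and the service time for $\phi_{-1}$ is constant. This recovers the theorem of Salazar (2026) and identifies its frailties.

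## 4 Cones of $\phi$-divergence copulas

### 4.1 The cones $\mathcal K_a$

**Definition 4.1.** A *divergence cone* is a non-empty set of $\phi$ functions that is closed under addition, multiplication by positive constants, and $T_m$ for all $m>0$. It is *Archimedean* if each member is valid in every dimension.

For $a>0$ and a finite non-zero measure $\sigma$ on $[0,1]$, put

$$\ell_{a,\sigma}(x)\equiv\int_{[0,1]}\frac{\sigma(\mathrm dq)}{(1-q)x^a+qx^{3a}}.\tag{5}$$

By (4), these are the functions $x^{-2a}P(x^a)$ with $P\not\equiv0$ positive real. Let $\mathcal K_a$ be the set of functions obtained from them through (3). Also let $\mathcal K_0\equiv\{c\,\phi_{-1}:c>0\}$.

**Proposition 4.1.** *For $a>0$, $\mathcal K_a$ is a divergence cone with reduced generators (5), and these satisfy*
$$a\le-x\ell'(x)/\ell(x)\le3a.$$
*Moreover, $\phi_\lambda\in\mathcal K_a$ if and only if $-1-3a\le\lambda\le-1-a$.*

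### 4.2 The main theorem

**Theorem 4.1.** *Every Archimedean divergence cone is contained in $\mathcal K_a$ for some $a\ge0$.*

In outline, the inverse of each reduced generator is holomorphic on a half-plane. Convexity of the cone allows us to deform one generator into another without losing this property. This forces all of them to be holomorphic on a common sector, on which each takes every value in $\mathbb H$ exactly once. That property leads to (5). The form $z^2P(z)$ that emerges is familiar from the generators of holomorphic semigroups on a half-plane (Berkson and Porta, 1978).

### 4.3 The converse

**Theorem 4.2.** *There are constants $0<a_0\le a_1<\infty$ such that the following hold.*

*(i) The cone $\mathcal K_a$ is Archimedean if $a\in\{1,\tfrac12,\tfrac13,\dots\}$ or $0\le a\le a_0$.*

*(ii) Whenever $\mathcal K_a$ is Archimedean, no strictly larger divergence cone is Archimedean.*

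*(iii) The cone $\mathcal K_a$ is not Archimedean if $a>a_1$.*

The cone $\mathcal K_1$ is thus universal. It is Archimedean, and a substitution $\ell(x)\mapsto\ell(x^{1/a})$ embeds into it every Archimedean divergence cone other than $\mathcal K_0$.

The case $a=1$ can be stated without mention of copulas: *if $x^2\ell(x)$ is a non-zero positive-real function, then $\ell^{-1}$ is completely monotone.* When $\sigma$ has finite support in $(0,1)$, the proof gives the formula

$$-L'(t)=\int_0^\infty e^{-st}\gamma(s)\,\mathrm ds,\qquad \gamma(s)\equiv\frac1\pi\int_0^\infty\{1-\cos(s|\ell(ir)|)\}\,\mathrm dr.\tag{6}$$

The classical case is $\ell(x)=\Psi(1/x)$, where $\Psi$ is the Laplace exponent of a non-zero Lévy process with non-negative mean and no positive jumps. It is included because $(e^{-sz}-1+sz)/z^2$ is positive real for $s>0$. There, a formula like (6) follows from the identity of Kendall (1957) and the Fourier formula for an absolute moment (von Bahr and Esseen, 1965). In general no such process is available. For example, $\ell(x)=1/(x+x^3)$ has poles on the imaginary axis, yet

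$$\phi(x)=\frac{(x-1)^2(2x^2+x+2)}{2x(1+x^2)}$$

is valid in every dimension.

### 4.4 Mixtures of power divergences

For mixtures of power divergences, the converse needs no restriction on $a$.

**Theorem 4.3.** *Let $\Lambda$ be a non-empty set of real numbers. All finite positive combinations of $\{\phi_\lambda:\lambda\in\Lambda\}$ are valid in every dimension if and only if*

$$\Lambda\subset[-1-3a,\,-1-a]\quad\text{for some }a\ge0.$$

*In that case, $\int\phi_\lambda\,\nu(\mathrm d\lambda)$ is valid in every dimension for each finite non-zero measure $\nu$ on this interval.*

In particular, no value of $a$ can be omitted from Theorem 4.1. Also, although $\phi_{-1}$ and $\phi_{-2}$ are each valid in every dimension, some positive combination of the two is not.

### 4.5 Tail dependence

Write $C_\phi$ for the bivariate copula generated by $\phi$.

**Theorem 4.4.** *(i) If $a>0$ and $\phi\in\mathcal K_a$, then every limit point of $C_\phi(u,u)/u$ as $u\downarrow0$ lies in $[2^{-1/a},2^{-1/(3a)}]$.*

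*(ii) Suppose a divergence cone has a member with $\liminf_{u\downarrow0}C_\phi(u,u)/u\le2^{-1/a_0}$. Then it is Archimedean if and only if it is contained in $\mathcal K_a$ for some $a\ge0$.*

By part (i) and Theorem 4.1, $\mathcal K_0$ is the only Archimedean divergence cone in which a lower tail-dependence coefficient can be zero. Within any other, two such coefficients always satisfy $T_L'\ge T_L^3$.

## 5 Computational aspects

Take $a=1$ and a measure $\sigma$ with $n$ atoms in $(0,1)$. Any positive weights give a copula in every dimension, so no derivatives have to be checked during fitting. The value of the copula at $(u_1,\dots,u_d)\in(0,1]^d$ is the unique solution in $(0,1]$ of $\phi(x)=\sum_j\phi(u_j)$. It can be found by bisection.

By (6) and Theorem 3.2, the service time has density $s^{-1}e^{-s\ell(1)}\gamma(s)$, and the arrival rate is $-\ell'(1)$. Given a busy period $M$ and independent standard exponential variables $E_j$, the vector with components $\phi^{-1}(E_j/M)$ follows the copula (Marshall and Olkin, 1988). Direct simulation of the queue terminates almost surely. Its expected running time is infinite, because the queue is critical.

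## 6 Discussion and conclusion

In two dimensions, every divergence gives a copula. Requiring all dimensions and closure under conditioning leaves exactly the critical queues of Theorem 3.2. Requiring closure under addition as well leaves only subsets of the cones $\mathcal K_a$. The cone $\mathcal K_1$ shows that this bound is attained.

The exact set of $a$ for which the whole of $\mathcal K_a$ is Archimedean has not been determined. In particular, we do not know whether it contains all of $[0,1]$. For large $a$, the maximal Archimedean subcones of $\mathcal K_a$ also remain to be described.

## References

Berkson, E. and Porta, H. (1978). Semigroups of analytic functions and composition operators. *Michigan Mathematical Journal*, 25:101–115.

Bertoin, J., Roynette, B., and Yor, M. (2004). Some connections between (sub)critical branching mechanisms and Bernstein functions. arXiv:math/0412322.

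Cauer, W. (1932). The Poisson integral for functions with positive real part. *Bulletin of the American Mathematical Society*, 38:713–717.

Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. *Journal of the Royal Statistical Society B*, 46:440–464.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley.

Kendall, D. G. (1957). Some problems in the theory of dams. *Journal of the Royal Statistical Society B*, 19:207–212.

Kimberling, C. H. (1974). A probabilistic interpretation of complete monotonicity. *Aequationes Mathematicae*, 10:152–164.

Liu, J.-G. and Pego, R. L. (2016). On generating functions of Hausdorff moment sequences. *Transactions of the American Mathematical Society*, 368:8499–8518.

Marshall, A. W. and Olkin, I. (1988). Families of multivariate distributions. *Journal of the American Statistical Association*, 83:834–841.

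McNeil, A. J. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Annals of Statistics*, 37:3059–3097.

Pearse, A. R. and Bondell, H. (2025). Power-divergence copulas: A new class of Archimedean copulas, with an insurance application. arXiv:2510.06177.

Salazar, D. S. P. (2026). Bernstein functions at work: Coalescents, copulas, and subordination. arXiv:2607.04467.

Schilling, R. L., Song, R., and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd edition. De Gruyter.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303.

Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Mathematical Journal*, 23:189–207.

# Supplementary information

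Section S1 proves a lemma about rational generators that is needed for Theorem 4.2. Section S2 proves the results of the main text in order.

## S1 Rational generators

Let $\mathcal R$ be the set of functions $\ell_{1,\sigma}$ for which $\sigma$ has finite support in $(0,1)$. Equivalently,

$$\ell(x)=\sum_{j=1}^nc_j\left(\frac1x-\frac{x}{x^2+r_j^2}\right),$$

with $c_j>0$ and distinct $r_j>0$. Such a function is purely imaginary on the imaginary axis and is $O(|x|^{-3})$ at infinity. The set $\mathcal R$ is invariant under $\ell(x)\mapsto s\ell(mx)$ for $s,m>0$.

**Lemma S1.1.** *There is an $\eta>0$ such that the following hold for every $\ell\in\mathcal R$, with $L=\ell^{-1}$.*

*(i) For $t\in\mathbb H$, the equation $\ell(x)=t$ has exactly one root in $\mathbb H$, counted with multiplicity. Hence $L$ extends to a holomorphic map from $\mathbb H$ into $\mathbb H$.*

*(ii) Formula (6) holds for $t>0$.*

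*(iii) $L^\kappa$ is completely monotone on $(0,\infty)$ for $1\le\kappa\le1+\eta$.*

*Proof.* (i) Clearing denominators gives a polynomial equation of degree $2n+1$ with leading coefficient $t$. It has no root on the imaginary axis, so the number of roots in $\mathbb H$ is the same for all $t\in\mathbb H$. For large real $t$, there is one root near each pole $x_*$ of $\ell$, at $x_*+\operatorname{Res}(\ell,x_*)/t+O(t^{-2})$. The residue is positive at $0$ and negative at $\pm ir_j$. Hence exactly one root lies in $\mathbb H$.

(ii) Fix $t>0$. The rational function $\{t-\ell(x)\}^{-1}-t^{-1}$ is $O(|x|^{-3})$. Its only pole in the closed right half-plane is $L(t)$, with residue $-L'(t)$. The residue theorem gives

$$-L'(t)=\frac1\pi\int_0^\infty\left(\frac1t-\frac{t}{t^2+|\ell(ir)|^2}\right)\mathrm dr .$$

Formula (6) follows from Tonelli's theorem and

$$\frac1t-\frac t{t^2+\xi^2}=\frac{\xi^2}{t(t^2+\xi^2)}=\int_0^\infty e^{-st}(1-\cos s\xi)\,\mathrm ds.\tag{S1}$$

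(iii) We first show that, away from the poles,

$$\operatorname{Re}\ell(x)\le2\ell(|x|)\qquad\text{for }\operatorname{Re}x\ge0.\tag{S2}$$

By linearity and scaling, it suffices to treat one term of (5) at $x=e^{i\vartheta}$. With $b=2q-1$, its real part is

$$\frac{\cos2\vartheta\cos\vartheta}{\cos^2\vartheta+b^2\sin^2\vartheta}-\frac{2b\sin^2\vartheta\cos\vartheta}{\cos^2\vartheta+b^2\sin^2\vartheta}.$$

The first fraction is at most one, since $\cos2\vartheta\le\cos\vartheta$. The second has modulus at most one, by the arithmetic-geometric mean inequality. This proves (S2).

Let $\Gamma$ be the positively oriented boundary of $\{x\in\mathbb H:|x|<1\}$. For $\kappa\ge1$, define

$$J_\kappa(\ell)\equiv\frac1{2\pi i}\oint_\Gamma e^{\ell(x)}x^{\kappa-1}\,\mathrm dx .$$

Let $m>0$ and $t>2\ell(m)$, so that $L(t)<m$. By (i), (S2) and Fubini's theorem,

$$-L'(t)L(t)^{\kappa-1}=\frac1{2\pi i}\oint_{m\Gamma}\frac{x^{\kappa-1}\,\mathrm dx}{t-\ell(x)}=\int_0^\infty e^{-st}\,m^\kappa J_\kappa\big(s\ell(m\,\cdot)\big)\,\mathrm ds .$$

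The function $\gamma_\kappa(s)\equiv m^\kappa J_\kappa(s\ell(m\,\cdot))$ is continuous in $s$. By uniqueness of Laplace transforms, it does not depend on $m$, and $\gamma_1=\gamma$. Letting $m$ grow shows that its transform is $-L'L^{\kappa-1}$ for all $t>0$.

For a given $s$, we may choose $m$ with $s\ell(m)=1$. It therefore suffices to prove $J_\kappa(\ell)\ge0$ for those $\ell\in\mathcal R$ with $\ell(1)=1$. For such $\ell$, (S2) gives

$$|J_\kappa(\ell)-J_1(\ell)|\le\frac{e^2}{2\pi}\oint_\Gamma|x^{\kappa-1}-1|\,|\mathrm dx|.$$

The bound does not depend on $\ell$ and tends to zero as $\kappa\downarrow1$. It remains to show that

$$J_1(\ell)=\gamma(1)=\frac1{2\pi}\int_0^\infty|e^{\ell(ir)}-1|^2\,\mathrm dr$$

is bounded away from zero over these $\ell$.

Suppose instead that $J_1(\ell_k)\to0$, with $\ell_k(1)=1$. By (S2), the functions $h_k=e^{\ell_k}-1$ are bounded by $e^2+1$ on $D=\{x\in\mathbb H:|x|>1\}$. If $\omega$ is the harmonic measure of $D$ at the point $2$, then

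$$\log|h_k(2)|\le\int_{\partial D}\log|h_k|\,\mathrm d\omega .$$

On the segment $[2i,3i]$, the measure $\omega$ has positive mass and bounded density, and $h_k\to0$ in $L^2$. Jensen's inequality then gives $h_k(2)\to0$. However, (5) gives $\ell_k(2)\ge1/8$, a contradiction. ∎

## S2 Proofs of results in the main text

**Proof of Lemma 3.1.** It suffices to treat finite $d$. Put $G=g^{[-1]}$. Suppose $\psi$ is $d$-monotone on $(0,\infty)$ with values in $[0,1]$. We claim that the same holds for $G(t+c\{1-\psi(t)\})$.

If $G$ and $\psi$ are smooth, the $k$th derivative of the inner function has sign $(-1)^{k-1}$ for $1\le k\le d$. The claim then follows from Faà di Bruno's formula. In general, replace $G$ and $\psi$ by averages of $G(\cdot+s)$ and $\psi(\cdot+s)$ against a smooth probability density with compact support in $(0,\varepsilon)$. Then let $\varepsilon\downarrow0$ and use (F2).

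Now use the iteration familiar from the busy-period equation (Feller, 1971, Sec. XIII.4):

$$\psi_0=0,\qquad\psi_{k+1}(t)=G(t+c\{1-\psi_k(t)\}).$$

The sequence increases to a $d$-monotone limit $\psi$, which satisfies $\psi(t)=G(t+c\{1-\psi(t)\})$. If $\psi(t)>0$, this equation says that $h(\psi(t))=t$. If $\psi(t)=0$, it says that $t\ge g(0)-c=h(0)$. Hence $\psi=h^{[-1]}$, and (F1) applies. ∎

**Proof of Theorem 3.1.** Assume (b). The generator $g(u)=\ell(mu)-\ell(m)$ has the $d$-monotone pseudoinverse $L(t+\ell(m))/m$. Lemma 3.1 with $c=-m\ell'(m)$ gives (a).

Assume (a). For $m>1$, put $\ell_m(x)=\phi(x)-\phi'(m)(x-1)$ on $(0,m]$. This function is strictly decreasing, with $\ell_m(m)<\ell_m(1)=0$, and $T_m\phi(u)=\ell_m(mu)-\ell_m(m)$. Its pseudoinverse

$$L_m(t)=m\,(T_m\phi)^{[-1]}(t-\ell_m(m))$$

is therefore $d$-monotone on $(\ell_m(m),\infty)$. Let $m\to\infty$.

If $\phi'(\infty)=\infty$, then $\ell_m(x)/\phi'(m)\to1-x$. Hence $L_m(\phi'(m)t)\to\max\{1-t,0\}$ for $t>0$. The limit is not differentiable, so it is not 3-monotone, contrary to (F2).

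Thus $\phi'(\infty)<\infty$, and $\ell_m\to\ell$ pointwise, where $\ell(1)=0$. Since $\ell_m(m)\le\ell_m(x)$ for $x\le m$, we have $\limsup\ell_m(m)\le\ell(\infty)$. So $L_m\to L$ on $(\ell(\infty),\infty)$, and (F2) gives (b). ∎

**Proof of Theorem 3.2.** Suppose all conditional versions of $\phi$ are valid in every dimension. Normalise $\ell(1)=0$, and put $t_0=\ell(\infty)<0$. By Theorem 3.1, $L$ is completely monotone on $(t_0,\infty)$. Also $L(0)=1$, $L(\infty)=0$ and $L(t_0+)=\infty$. By (F3), $L(t)=\mathbb Ee^{-tS}$ for a unique law on $(0,\infty)$, and this expectation is finite exactly on $(t_0,\infty)$. Since $\ell'(1)=-1/\mathbb ES$, equation (3) gives the stated formula.

Conversely, let $S$ be as stated. Then $L$ is finite exactly on some $(t_0,\infty)$ with $t_0<0$. It is strictly convex and decreasing, and both $L$ and $|L'|$ tend to infinity as $t\downarrow t_0$. Hence $\ell=L^{-1}$ is strictly convex on $(0,\infty)$, with $\ell'(\infty)=0$. It is the reduced generator of $\phi$, and Theorem 3.1 applies.

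Finally, for $t>0$, $\phi^{-1}(t)$ is the unique solution $\psi\in[0,1]$ of

$$\psi=L\big(t+(1-\psi)/\mathbb ES\big).$$

The Laplace transform of the busy period satisfies this equation (Feller, 1971, Secs. XIII.4 and XIV.4). ∎

**Proof of Proposition 4.1.** Let $k(x)$ be the integrand in (5), and put $e(x)=-xk'(x)/k(x)$. Then $e$ is a weighted mean of $a$ and $3a$, and $xe'=(e-a)(3a-e)\le a^2$. Hence

$$x^2k''=(e^2+e-xe')k\ge ek>0.$$

Integration over $q$ gives strict convexity and the bounds on $-x\ell'/\ell$. Clearly $\ell'(\infty)=0$. The form $x^{-2a}P(x^a)$ is preserved by sums, positive multiples and dilations, so $\mathcal K_a$ is a divergence cone.

Near zero, every member lies between positive multiples of $x^{-a}$ and $x^{-3a}$. So $\phi_\lambda\in\mathcal K_a$ requires $\beta\equiv-1-\lambda\in[a,3a]$. For such $\beta$, the function $P(z)=z^{2-\beta/a}$ is positive real, and (2) gives $\phi_\lambda\in\mathcal K_a$. ∎

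**Proof of Theorem 4.1.** Call $F:\mathbb R\to\mathbb R$ *admissible* if it is continuous, strictly increasing and unbounded above, and

$$L_F\equiv\exp(-F^{-1})$$

is completely monotone on $(F(-\infty),\infty)$. By (F2), a pointwise limit of admissible functions is admissible, provided it is continuous, strictly increasing and unbounded above.

Fix an Archimedean divergence cone. By Theorem 3.1, each member has a reduced generator with a completely monotone pseudoinverse. That pseudoinverse has no real zeros, so $\ell(0)=\infty$. Let $\mathcal F$ be the set of functions $F(u)=\ell(e^{-u})$, where $\ell$ ranges over the reduced generators with $\ell(\infty)\in\{0,-\infty\}$. Its members are admissible. It is closed under sums, positive multiples and translations.

*Step 1: Every $F\in\mathcal F$ satisfies $|F(u)|\le Ce^{C|u|}$ for some $C$.*

For $u\le0$, this follows from the convexity of $\ell$. For the other direction, it suffices to show that $F(u+1)/F(u)$ is bounded as $u\to\infty$. Suppose it tends to infinity along $u_k\to\infty$, and put

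$$F_k(u)=F(u)+\frac{F(u+u_k)}{\sqrt{F(u_k)F(u_k+1)}}.$$

Then $F_k\in\mathcal F$, $F_k(u)\to F(u)$ for $u\le0$, and $F_k(1)\to\infty$. Hence $L_{F_k}\to L_F$ on $(F(-1),F(0))$. By (F3), the convergence extends to $(F(-1),\infty)$. But $L_{F_k}(t)\ge e^{-1}$ whenever $t\le F_k(1)$. So $L_F\ge e^{-1}$ on that half-line, which contradicts $L_F(\infty)=0$.

*Step 2: Smoothing.*

For $F\in\mathcal F$ and $\varepsilon>0$, define

$$F_\varepsilon(w)=\frac1{\sqrt{2\pi\varepsilon}}\int_{-\infty}^\infty F(u)\,e^{-(w-u)^2/(2\varepsilon)}\,\mathrm du .$$

By Step 1, $F_\varepsilon$ is entire, and $F_\varepsilon\to F$ on $\mathbb R$ as $\varepsilon\downarrow0$. On $\mathbb R$, it is strictly increasing and has the same limits at $\pm\infty$ as $F$. Approximation by Riemann sums shows that it is a pointwise limit of positive combinations of translates of $F$.

Let $\mathcal G$ be the set of finite sums of such functions, with arbitrary $F$ and $\varepsilon$ in each term. Its members are entire and admissible. It is closed under sums, positive multiples and real translations.

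*Step 3: For $G\in\mathcal G$, $L_G$ has no zeros in $H_G\equiv\{t:\operatorname{Re}t>G(-\infty)\}$.*

Start from the real axis and continue $W=-\log L_G$ along paths in $H_G$ that avoid the zeros of $L_G$. Since $G$ is entire, every branch satisfies $G(W(t))=t$.

Suppose $t_1$ is a zero of order $k$. Choose a local coordinate $t=\chi(\zeta)$, with $\chi$ bounded, $\chi(0)=t_1$ and $L_G(\chi(\zeta))=\zeta^k$. Near $t_1$, a branch of $W$ has the form $-k\log\zeta+2\pi ij$ for an integer $j$. By the identity theorem,

$$G(w)=\chi\big(e^{-(w-2\pi ij)/k}\big)$$

for all $w$ with sufficiently large real part. So $G$ is bounded there, which contradicts $G(+\infty)=\infty$.

It follows that $W_G\equiv-\log L_G$ is holomorphic on $H_G$, and

$$G(W_G(t))=t.\tag{S3}$$

In particular, $W_G$ is injective.

*Step 4: The exceptional ray.*

Suppose some $F\in\mathcal F$ has $F(-\infty)=-\infty$. Then $W_{F_\varepsilon}$ is an injective entire function, so it is affine. Hence $F_\varepsilon$ is affine for every $\varepsilon$, and so is $F$. For any other $\tilde F\in\mathcal F$, the same argument applies to $F+\tilde F$, so $\tilde F$ is affine too. Every reduced generator is then $-c\log x$ up to a constant, and the cone is $\mathcal K_0$.

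From now on, assume $F(-\infty)=0$ for all $F\in\mathcal F$. Then $H_G=\mathbb H$ for all $G\in\mathcal G$.

*Step 5: There is a strip on which every $G\in\mathcal G$ takes each value in $\mathbb H$ exactly once.*

Put $U=\bigcup_{G\in\mathcal G}W_G(\mathbb H)$. Each set in this union is open, connected, symmetric about $\mathbb R$, and contains $\mathbb R$. The union is invariant under real translations. Hence $U=\{|\operatorname{Im}w|<V\}$ for some $0<V\le\infty$. We claim that

$$G\in\mathcal G,\quad w\in U,\quad G(w)\in\mathbb H\quad\Longrightarrow\quad W_G(G(w))=w.\tag{S4}$$

Choose $G_0\in\mathcal G$ with $w\in W_{G_0}(\mathbb H)$. By (S3), $G_0(w)\in\mathbb H$ and $W_{G_0}(G_0(w))=w$. For $0\le s\le1$, put $G_s=(1-s)G_0+sG$. Then $G_s\in\mathcal G$ and $G_s(w)\in\mathbb H$, so we can define

$$w_s=W_{G_s}(G_s(w)).$$

By (F3), $L_{G_s}$ depends continuously on $s$, locally uniformly on $\mathbb H$. These functions have no zeros, so the same is true of $W_{G_s}$. Thus $w_s$ is continuous in $s$, and the set $\{s:w_s=w\}$ is closed and contains $0$.

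This set is also open. If $w_{s_0}=w$, then differentiating (S3) gives $G_{s_0}'(w)\ne0$. There is then a disc around $w$ on which $G_s$ is injective for all $s$ near $s_0$. For $s$ close enough to $s_0$, the point $w_s$ lies in that disc, and $G_s(w_s)=G_s(w)$ by (S3). Hence $w_s=w$. It follows that $w_1=w$, which proves (S4).

By (S3) and (S4), for each compact $K\subset\mathbb H$,

$$\{w\in U:G(w)\in K\}=W_G(K)\quad\text{is compact.}\tag{S5}$$

If $V=\infty$, then (S5) and the Casorati–Weierstrass theorem make $G$ a polynomial. This is impossible, because $G(-\infty)=0$ and $G(+\infty)=\infty$. So $V<\infty$. Define $a=\pi/(2V)$, which does not depend on $G$.

*Step 6: The representation.*

The map $z=e^{aw}$ takes $U$ conformally onto $\mathbb H$. Fix $G\in\mathcal G$ and put $A(z)=G(a^{-1}\log z)$. For $t>0$, the equation $A(z)=t$ has the single solution $z_t>0$ in $\mathbb H$, and $A'(z_t)>0$. With $c=2/A'(z_t)$, the poles cancel in

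$$p(z)\equiv\frac{cz}{z^2-z_t^2}+\frac1{t-A(z)},$$

so $p$ is holomorphic on $\mathbb H$.

Let $z$ leave every compact subset of $\mathbb H$. The real part of the first term tends to zero. By (S5), every cluster value of $A(z)$ is either infinite or has non-positive real part. Hence $\liminf\operatorname{Re}p(z)\ge0$. By the minimum principle, $p$ is positive real, so it has the first form in (4).

For real $z>z_t$, we have $A(z)>t$. Hence $\limsup_{z\to\infty}zp(z)\le c$ along the real axis. This forces $b=0$ and $\rho([0,\infty))\le c$. Consequently,

$$\frac{z^2-z_t^2}{A(z)-t}=cz-(z^2-z_t^2)p(z)=\{c-\rho([0,\infty))\}z+\int\frac{(r^2+z_t^2)\,z}{z^2+r^2}\,\rho(\mathrm dr).$$

This function is positive real, and so is its reciprocal. As $t\downarrow0$, we have $z_t\to0$. It follows that $A(z)/z^2$ is positive real, and therefore so is $P(z)=z^2A(1/z)$. Hence

$$G(-\log x)=A(x^{-a})=x^{-2a}P(x^a)$$

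has the form (5).

Finally, take $G=F_\varepsilon$ and let $\varepsilon\downarrow0$. The representing measures live on $[0,1]$ and have total mass $F_\varepsilon(0)\to F(0)>0$. A weakly convergent subsequence shows that $\ell(x)=F(-\log x)$ has the form (5). The cone is therefore contained in $\mathcal K_a$. ∎

**Proof of Theorem 4.2.** (i) The case $a=0$ follows from Theorem 3.2 with constant $S$.

Let $\ell=\ell_{1,\sigma}$ and $L=\ell^{-1}$. Approximate $\sigma$ weakly by measures with finite support in $(0,1)$. The corresponding members of $\mathcal R$ converge pointwise to $\ell$, so their inverses converge to $L$. By Lemma S1.1 and (F2), $L^\kappa$ is completely monotone for $1\le\kappa\le1+\eta$. Taking products extends this to

$$\kappa\in\bigcup_{n\ge1}[n,n(1+\eta)].$$

This set contains all positive integers and a half-line $[1/a_0,\infty)$. Since $\ell_{a,\sigma}(x)=\ell(x^a)$ has inverse $L^{1/a}$, Theorem 3.1 completes the proof of (i).

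(ii) Suppose an Archimedean divergence cone contains $\mathcal K_a$. By Theorem 4.1, it is contained in some $\mathcal K_{a'}$. Comparing the power divergences in the two cones gives $[a,3a]\subset[a',3a']$. Hence $a'=a$.

(iii) We construct $\ell=\ell_{1,\sigma}$ for which $-L'/L$ is not completely monotone. This is enough, for the following reason. Since
$$-L'/L=\lim_{a\to\infty}\{-a(L^{1/a})'\},$$
(F2) then shows that $L^{1/a}$ is not completely monotone for any sufficiently large $a$. By Theorem 3.1, $\mathcal K_a$ is not Archimedean for these $a$.

The construction uses Fejér's polynomials, which are bounded but have large partial sums. Put

$$f(z)=\frac14\sum_{k=1}^N\frac{z^{N+k}-z^{N-k}}k,\qquad B(z)=\Big(\frac{1+z^M}2\Big)^2+\Big(\frac{1-z^M}2\Big)^2f(z),$$

where $M=2N+1$. The classical bound $|\sum_{k\le N}k^{-1}\sin k\vartheta|\le2$ gives $|f|\le1$ on the unit circle. Hence $|B|\le1$ on the unit disc. Also $B(1)=1$ and $B'(1)=M$. Write $B(z)=\sum_jb_jz^j$, and choose $N$ so large that

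$$b_0+\cdots+b_N=\frac14-\frac1{16}\sum_{k=1}^N\frac1k<-2 .$$

The function $Q(y)=\tfrac12\{1-e^{-y}B(e^{-y/M})\}$ is positive real. It satisfies $|Q|\le1$ on $\mathbb H$, $Q(0)=0$ and $Q'(0)=1$. In its representation (4), we therefore have $b=0$ and $\int r^{-2}\rho(\mathrm dr)=1$. Hence

$$\ell(x)\equiv\frac1x-Q(1/x)=\int\frac{r^{-2}\rho(\mathrm dr)}{x+r^2x^3}$$

has the form (5) with $a=1$.

Now $y(t)=1/L(t)$ solves $y=t+Q(y)$. Moreover, $Q$ is the Laplace transform of the finite signed measure $\mu=\tfrac12(\delta_0-\tau)$, where $\tau=\sum_jb_j\delta_{1+j/M}$. For large $t$, Lagrange's expansion gives

$$-\frac{L'(t)}{L(t)}=\frac{y'(t)}{y(t)}=\sum_{n\ge0}\frac1{n!}\frac{\mathrm d^n}{\mathrm dt^n}\frac{Q(t)^n}t=\int_0^\infty e^{-st}k(s)\,\mathrm ds,$$

where

$$k(s)=\sum_{n\ge0}\frac{(-s)^n}{n!}\mu^{*n}([0,s])=e^{-s/2}\sum_{n\ge0}\frac{(s/2)^n}{n!}\tau^{*n}([0,s]).$$

For $1+N/M\le s<1+(N+1)/M$, only $n=0$ and $n=1$ contribute to the last sum. On this interval,

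$$k(s)=e^{-s/2}\{1+\tfrac s2(b_0+\cdots+b_N)\}<0.$$

By (F3) and uniqueness of Laplace transforms, $-L'/L$ is not completely monotone. ∎

**Proof of Theorem 4.3.** The finite positive combinations form a divergence cone, because $T_m\phi_\lambda=m^{\lambda+1}\phi_\lambda$. Necessity follows from Theorem 4.1 and Proposition 4.1.

For sufficiency, the case $a=0$ is covered by Theorem 4.2. Let $a>0$. By (2), a mixture over $[-1-3a,-1-a]$ has reduced generator $\ell(x^a)$, where

$$\ell(x)=\int_{[1,3]}x^{-\beta}\,\mu(\mathrm d\beta)$$

for a finite non-zero measure $\mu$. Let $L=\ell^{-1}$. By Theorem 3.1 and (F2), it suffices to prove that $-L'/L$ is completely monotone, since then so is $L^{1/a}$.

The function $x^2\ell(x)$ is positive real. Approximate $\ell$ by members of $\mathcal R$, as in the proof of Theorem 4.2(i). Lemma S1.1(i), (F3) and the open mapping theorem show that $L$ maps $\mathbb H$ holomorphically into $\mathbb H$. By the identity theorem, $\ell(L(t))=t$ there. So $L(t)$ is real only for real $t$.

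Since $L'<0$ on $(0,\infty)$, it follows that for $t\in\mathbb H$ with $\operatorname{Im}t>0$,

$$x\equiv L(t)=e^{-u-iv},\qquad 0<v<\pi/2 .$$

At this point $x$, symmetrisation gives

$$\operatorname{Im}\{-x\ell'(x)\overline{\ell(x)}\}=\frac12\iint(\beta-\beta')\sin\{(\beta-\beta')v\}\,e^{(\beta+\beta')u}\,\mu(\mathrm d\beta)\mu(\mathrm d\beta').$$

This is non-negative, because $|\beta-\beta'|v\le\pi$. Hence

$$h(t)\equiv-\frac{tL'(t)}{L(t)}=\frac{\ell(x)}{-x\ell'(x)}$$

has non-positive imaginary part.

The function $z\mapsto h(\sqrt z)$ is therefore holomorphic on $\mathbb C\setminus(-\infty,0]$ and maps the upper half-plane into the closed lower half-plane. On $(0,\infty)$ it takes values in $[1/3,1]$. These properties make it a bounded Stieltjes function (Schilling et al., 2012, Ch. 7). That is,

$$h(t)=c+\int_{(0,\infty)}\frac{\xi^2}{t^2+\xi^2}\,\rho(\mathrm d\xi)$$

for some $c\ge0$ and a finite measure $\rho$. By (S1), $-L'(t)/L(t)=h(t)/t$ is completely monotone. ∎

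**Proof of Theorem 4.4.** (i) Put $v=C_\phi(u,u)\le u$, so that $\phi(v)=2\phi(u)$. Since $\phi(x)/\ell(x)\to1$ as $x\downarrow0$, we have $\ell(v)/\ell(u)\to2$. Proposition 4.1 gives

$$(u/v)^a\le\ell(v)/\ell(u)\le(u/v)^{3a},$$

and the claim follows.

(ii) Necessity is Theorem 4.1. Conversely, suppose the cone lies in $\mathcal K_a$. If $a>0$, part (i) and the hypothesis give $2^{-1/a}\le2^{-1/a_0}$. So $0\le a\le a_0$ in all cases, and Theorem 4.2(i) applies. ∎
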